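# Learning in Littlestone Games: Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independent learners in $K$-player general-sum games with arbitrary, possibly infinite, action sets. For games with binary losses and Littlestone dimension $d$, the best known guarantee on individual regret after $T$ rounds is $\tilde O(d^{3/4}T^{1/4})$, due to Daskalakis and Golowich. We give a deterministic strategy under which every player has regret $O(\sqrt K\,d\log T)$. We also show that regret $\min\{d,T\}/2$ is unavoidable, even if the players pool their information. For a fixed number of players, this determines the optimal regret up to one logarithmic factor. The upper bound extends to real-valued games through the sequential fat-shattering dimension. Our main tool replaces the action set by a growing pool of fixed mixed actions, in which newly added members always carry negligible weight.

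## 1 Introduction

A learner facing arbitrary losses must, in general, accept regret of order $\sqrt T$. When the losses are generated by other learners in a fixed game, regret can be much smaller. This was shown for zero-sum games in [4, 12]. For finite general-sum games, the dependence on the horizon was reduced to $T^{1/4}$ by Syrgkanis et al. [16], to $T^{1/6}$ for two players [3], and then to $\log^4T$ [5] and $\log T$ [15]. Recent work removes it altogether [14]. All these bounds depend on the number of actions.

In online learning, cardinality is known to be the wrong measure of complexity. Regret against an adversary is governed by the Littlestone dimension and its scale-sensitive version [11, 2, 13, 9], which are finite for many infinite classes. One would like to know whether the same dimension governs the fast rates available in games. Daskalakis and Golowich [6] introduced *Littlestone games* for this purpose and obtained regret $\tilde O(d^{3/4}T^{1/4})$ for a fixed number of players, the analogue of [16]. To our knowledge, it has remained open whether any polynomial dependence on $T$ is needed.

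The difficulty is that fast rates require the players to move slowly. The dimension of one player's class does not restrict how that player affects the others, so the movement has to be small in total variation. The usual reduction of a Littlestone class to finitely many experts [2] produces predictions that need not be legal actions and that change over time. We show that both problems can be removed at a logarithmic cost.

We make three contributions.

- We prove that independent learners can guarantee regret $O(\sqrt K\,d\log T)$ in every binary game of Littlestone dimension $d$, together with a scale-sensitive version for real-valued games (Theorem 1).
- We construct a pool of experts for any class of finite dimension (Proposition 6). Each expert plays one fixed mixed action forever, and the experts added in a round have negligible total weight. Every action is nevertheless matched by a chain of at most $d+1$ experts.
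- We prove a lower bound of $\min\{d,T\}/2$ that holds even when a mediator controls all players (Theorem 10). A mediator can achieve $2d+5$ (Proposition 11), so in that stronger model the answer is $\Theta(\min\{d,T\})$.

The pool builds on experts indexed by mistake times [2], on the conversion of improper predictors to mixtures [9, 6], and on a variant of the irreducible classes of Ghazi et al. [7]. Experts that inherit their parent's record were studied in [8]. The update rule we run on the pool follows the multiplicative optimism of Soleymani and Piliouras [14], including its potential-based analysis and its use of Hellinger distance. We claim no novelty for that rule in finite games. We analyze it in full because we need unequal weights and a growing set of experts.

Section 2 describes the model. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 gives consequences and compares them with earlier results. Proofs of the lemmas are in the appendix.

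## 2 The Setting

There are $K\ge2$ players. Player $k$ has a nonempty action set $A_k$ and a loss function $\ell_k:A_1\times\dots\times A_K\to[0,1]$. The game is *binary* if all losses lie in $\{0,1\}$. We write $\Delta(A)$ for the finitely supported distributions on $A$, and extend functions to distributions by taking expectations. The *loss vectors* of player $k$ form the set
$$X_k=\{\ell_k(\cdot,a_{-k}):a_{-k}\in A_{-k}\}\subseteq[0,1]^{A_k}.$$

We use the independent learning model of [6]. Player $k$ knows $A_k$ and $X_k$. It does not know which actions of the opponents produce which loss vector, nor does it know their losses. On round $t=1,\dots,T$:

- the players simultaneously choose mixed actions $\sigma_t^k\in\Delta(A_k)$;
- player $k$ observes the function $\ell_t^k=\ell_k(\cdot,\sigma_t^{-k})\in\operatorname{conv}(X_k)$, where $\sigma_t^{-k}$ is the product of the other mixed actions;
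- player $k$ incurs the loss $\ell_t^k(\sigma_t^k)$.

The regret of player $k$ at time $t$ is
$$\mathrm{Reg}_t^k=\sup_{a\in A_k}\sum_{s=1}^t\big(\ell_s^k(\sigma_s^k)-\ell_s^k(a)\big).$$
We drop the index $k$ when discussing a single player.

**Definition 1** ([11, 13]). A $Z$-valued tree of depth $n$ is a sequence of maps $\mathbf z_j:\{\pm1\}^{j-1}\to Z$, $j=1,\dots,n$. For $\alpha>0$, a set $V\subseteq A$ *$\alpha$-shatters* an $X$-valued tree $\mathbf x$ of depth $n$ if there is a real-valued tree $\mathbf s$ such that
$$\forall\xi\in\{\pm1\}^n\ \ \exists a\in V\ \ \forall j\le n:\qquad \xi_j\big(\mathbf x_j(\xi_{1:j-1})(a)-\mathbf s_j(\xi_{1:j-1})\big)\ge\alpha/2 .$$
The largest such depth is the *sequential fat-shattering dimension* $\dim_\alpha V$, with $\dim_\alpha\emptyset=-1$. In a binary game we set $\dim_0V=\dim_1V$. This is the *Littlestone dimension*.

The dimension of a game is $\max_k\dim_\alpha A_k$. Dimension is monotone under inclusion. It also has *finite character*: a set of dimension $n$ contains a finite subset of dimension $n$.

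### 2.1 Examples

**Example 1 (Finite games).** A binary game with at most $N$ actions per player has Littlestone dimension at most $\log_2N$.

**Example 2 (Guessing games).** Each player names a set $a_k$ of at most $d$ integers, and loses unless it contains a target $F_k(a_{-k})$. For arbitrary functions $F_k$, the Littlestone dimension is at most $d$. In general, no finite set of actions approximates $A_k$.

**Example 3 (Algebraic games).** Let $A_k=\mathbb R^d$ and $\ell_k(a)=\mathbf 1\{\langle a_k,F_k(a_{-k})\rangle\ne0\}$. The Littlestone dimension is again at most $d$, with no continuity assumption on $F_k$.

### 2.2 Notation

Logarithms are natural unless a base is shown. For distributions on a finite set, the squared Hellinger distance is
$$H^2(q,q')=\sum_i\Big(\sqrt{q(i)}-\sqrt{q'(i)}\Big)^2=2-2\sum_i\sqrt{q(i)q'(i)}.$$
We use three standard facts:
$$\|q-q'\|_1\le2H(q,q'),\qquad H^2(q,q')\le\mathrm{KL}(q\|q'),\qquad H^2\Big(\bigotimes_kq^k,\bigotimes_kq'^k\Big)\le\sum_kH^2(q^k,q'^k).\tag{1}$$

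## 3 General Upper Bounds

Throughout this section we fix an integer $d\ge1$ and a scale $\alpha>0$. In a binary game we also allow $\alpha=0$. We write $\dim$ for $\dim_\alpha$ and assume that $\dim A_k\le d$ for all $k$.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic strategy, depending only on the player's own pair $(A_k,X_k)$ and on $K,T,d,\alpha$, with the following property. If all players use it, then for every $k$ and every $t\le T$,*
$$\mathrm{Reg}_t^k\le6\alpha t+C\sqrt K\,d\log(2T).$$
*In particular, in a binary game of Littlestone dimension at most $d$, every player has regret at most $C\sqrt K\,d\log(2T)$.*

**Discussion of Theorem 1.**

- The only structural assumption concerns each player's own loss as a function of its own action. No bound on a dual class is assumed.
- The players do not communicate and need no shared randomness. Section 5 removes the knowledge of $T$ for binary games and adds a guarantee against arbitrary opponents.
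- The result is information-theoretic. We make no claim of computational efficiency, and whenever an object is shown to exist, the strategy uses an arbitrary fixed choice of it.

### 3.1 Irreducible Sets of Actions

We start with the predictor behind Littlestone's Standard Optimal Algorithm [11] and its real-valued version [13].

**Lemma 2.** *For every nonempty $V\subseteq A$ there is a function $h_V:X\to[0,1]$ such that, for every $x\in X$, both sets*
$$V^{+}(x)=\{a\in V:x(a)>h_V(x)+\alpha\},\qquad V^{-}(x)=\{a\in V:x(a)<h_V(x)-\alpha\}$$
*have dimension smaller than $\dim V$.*

A player observes mixtures of loss vectors, whose supports can be arbitrarily large. The next lemma, an $\varepsilon$-net argument in the manner of [10], shows that the size of the support does not matter. Set
$$\varepsilon=1/T,\qquad m=(8dT)^2,\qquad M=2m.$$
Call $a\in V$ *exceptional at $x$* if $|x(a)-h_V(x)|>3\alpha$.

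**Lemma 3.** *Let $V\subseteq A$ be nonempty and let $\nu\in\Delta(X)$. The set*
$$W(V,\nu)=\{a\in V:\ \nu(\{x: a\text{ is exceptional at }x\})\ge\varepsilon\}$$
*is a union of at most $M$ sets of dimension smaller than $\dim V$.*

The function $h_V$ need not be the loss of any mixed action. We now single out the sets for which a mixed action can take its place.

**Definition 2.** A nonempty set $V\subseteq A$ is *irreducible* if it is not a union of at most $M$ sets of smaller dimension.

**Lemma 4.** *For every irreducible $V$ there is a mixed action $\mu_V\in\Delta(V)$ such that, for every $\ell\in\operatorname{conv}(X)$, the set*
$$V[\ell]=\{a\in V:\ \ell(a)<\ell(\mu_V)-6\alpha-2\varepsilon\}$$
*is a union of at most $M$ sets of dimension smaller than $\dim V$.*

The point of the lemma is that one mixed action $\mu_V$ works for every $\ell$. Arbitrary sets can be split into irreducible ones at a controlled cost.

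**Lemma 5.** *Every nonempty $U\subseteq A$ is a finite union of irreducible sets $U_j$ with $\sum_jM^{\dim U_j}\le M^{\dim U}$.*

### 3.2 A Slowly Growing Pool of Experts

Set
$$\gamma=\frac1{12KT^2},\qquad B=\frac M\gamma=1536\,Kd^2T^4,\qquad c=1+d\log B.$$
An *expert* $i$ is a label carrying an irreducible set $V_i$, the mixed action $\mu_i=\mu_{V_i}$, and the weight $\pi_i=B^{\dim V_i}$. These never change. Different experts may carry the same set.

We build finite pools $I_1\subseteq I_2\subseteq\cdots$ as follows.

- The pool $I_1$ has one expert for each piece in the decomposition of $A$ given by Lemma 5.
- After $\ell_t$ is observed, we do the following for each $i\in I_t$. Split $V_i[\ell_t]$ by Lemma 4, split each nonempty part by Lemma 5, and create one *child* of $i$ for each resulting piece. The pool $I_{t+1}$ consists of $I_t$ and all these children.

A *lineage* is a sequence $i_1,\dots,i_t$ in which $i_1\in I_1$ and each $i_{s+1}$ is either $i_s$ or a child of $i_s$ created in round $s$.

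**Proposition 6.** *For every sequence $\ell_1,\dots,\ell_T\in\operatorname{conv}(X)$:*

*(a) The children of $i$ created in any one round have total weight at most $\gamma\pi_i$.*

*(b) Every weight is at least $1$, and $\sum_{i\in I_t}\pi_i\le e^c$ for all $t\le T+1$.*

*(c) For every $a\in A$ and $t\le T$ there is a lineage with at most $d$ changes such that*
$$\sum_{s=1}^t\ell_s(\mu_{i_s})\le\sum_{s=1}^t\ell_s(a)+d+2+6\alpha t.$$

*Proof.* Let $n=\dim V_i$, and let the children created in one round have dimensions $n_j\le n-1$. Lemmas 4 and 5 give $\sum_jM^{n_j}\le M\cdot M^{n-1}$. Therefore
$$\sum_jB^{n_j}\le\gamma^{-(n-1)}M^n=\gamma B^n,$$
which proves (a). In the same way, $I_1$ has weight at most $B^d$. Hence every pool has weight at most $B^d(1+\gamma)^T\le e^c$, which proves (b).

For (c), choose $i_1$ with $a\in V_{i_1}$. If $a\notin V_{i_s}[\ell_s]$, keep the same expert. In such a round, $\ell_s(\mu_{i_s})\le\ell_s(a)+6\alpha+2\varepsilon$. Otherwise, move to a child whose set contains $a$. This lowers the dimension, so it happens at most $d$ times, and each such round contributes at most $1$. Finally, $2\varepsilon t\le2$. ∎

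### 3.3 The Update Rule

For any mixed action $\mu$, define the instantaneous regret
$$r_t(\mu)=\ell_t(\sigma_t)-\ell_t(\mu)\in[-1,1],\qquad r_0\equiv0.$$
Each expert keeps a *score*. We set $R_0(i)=0$ on $I_1$ and $R_t(i)=R_{t-1}(i)+r_t(\mu_i)$ on $I_t$. A child created in round $t$ receives the score $R_t$ of its parent. The score at the end of a lineage is the sum of the instantaneous regrets along it, so Proposition 6(c) gives
$$\mathrm{Reg}_t\le\max_{i\in I_t}R_t(i)+d+2+6\alpha t.\tag{2}$$

Fix a learning rate $0<\eta\le1/50$, and put
$$\theta=\frac\eta{c+1},\qquad g(z)=z+\sqrt{1+z^2},\qquad\lambda(z)=\frac1{\sqrt{1+z^2}},\qquad\psi=g^c.$$
Note that $\psi'=c\lambda\psi>0$. In round $t$ the player forms two distributions on $I_t$,
$$p_t(i)\ \propto\ \pi_i\,\psi'\big(\theta R_{t-1}(i)\big),\qquad q_t(i)\ \propto\ p_t(i)\big(1+4\eta\,r_{t-1}(\mu_i)\big),\tag{3}$$
and plays $\sigma_t=\sum_{i\in I_t}q_t(i)\mu_i$. The value $r_{t-1}(\mu_i)$ is available for a new expert too, because the whole function $\ell_{t-1}$ was observed.

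For the analysis, write $z_{t,i}=\theta R_{t-1}(i)$ and define
$$\Phi_t=\Big(\sum_{i\in I_t}\pi_i\psi(z_{t,i})\Big)^{1/c},\qquad G_t=\frac{\Phi_t^{1-c}}c\sum_{i\in I_t}\pi_i\psi'(z_{t,i}),$$
$$v_t=G_t\sum_{i\in I_t}p_t(i)\,r_t(\mu_i)^2,\qquad\delta_t=\sup_{\mu\in\Delta(A)}|r_t(\mu)-r_{t-1}(\mu)|.$$
The gradient of the potential $\Phi_t$ in the variables $z_{t,i}$ is $G_tp_t$. The following three lemmas hold for every loss sequence in $\operatorname{conv}(X)$ and every $t\le T$.

**Lemma 7.** *We have $G_t\le2e$, and $\lambda(z_{t,i})^2\le6G_t$ for every $i\in I_t$.*

**Lemma 8.** *We have $\max_{i\in I_t}R_t(i)\le\Phi_{t+1}/(2\theta)$ and*
$$\Phi_{t+1}+\theta\eta\sum_{s=1}^tv_s\le3+11\,\theta\eta\sum_{s=1}^t\delta_s^2.$$

**Lemma 9.** *Extend $q_t$ by zero to $I_{t+1}$. Then*
$$H^2(q_t,q_{t+1})\le15\eta^2v_t+38\eta^2\delta_t^2+2\gamma.$$

Thus the quantity $v_t$ that bounds a player's movement is also subtracted from its potential. The growth of the pool adds only $2\gamma$ to the squared movement.

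### 3.4 Proof of Theorem 1

Every player uses (3) with $\eta=1/(50\sqrt K)$. Let $\bar\delta_t=\max_k\delta_t^k$ and $D=\sum_{t\le T}\bar\delta_t^2$.

Let $P_t=\bigotimes_kq_t^k$, viewed as a distribution on $\prod_kI^k_{T+1}$. For a fixed $\mu\in\Delta(A_k)$, the number $r_t^k(\mu)$ is the expectation under $P_t$ of
$$(i_1,\dots,i_K)\ \mapsto\ \ell_k(\mu_{i_k},\mu_{i_{-k}})-\ell_k(\mu,\mu_{i_{-k}})\in[-1,1].$$
This function does not depend on $t$, because experts never change their mixed actions. By (1) and Lemma 9, for $t<T$,
$$\bar\delta_{t+1}^2\le\|P_{t+1}-P_t\|_1^2\le60\eta^2\sum_kv_t^k+152K\eta^2\bar\delta_t^2+8K\gamma.\tag{4}$$
Since $\Phi^k_{T+1}\ge0$, Lemma 8 gives
$$\eta^2\sum_{t\le T}v_t^k\le3(c+1)+11\eta^2D$$
for each $k$. Sum (4) over $t$, using $\bar\delta_1\le1$ and $8K\gamma T\le1$, to obtain
$$D\le2+180K(c+1)+812K\eta^2D.$$
As $812K\eta^2<1/3$, it follows that $D\le272K(c+1)$.

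Applying Lemma 8 again, we get $\Phi^k_{t+1}\le3+11\cdot272\,K\eta^2<5$. Hence
$$\max_{i\in I_t^k}R_t^k(i)\le\frac5{2\theta}=125\sqrt K\,(c+1)\qquad\text{for all }k\text{ and }t\le T.\tag{5}$$
If $T\le\sqrt K\,d$, the theorem follows from $\mathrm{Reg}_t^k\le T$. Otherwise $B\le1536\,T^6$, so $c+1\le14d\log(2T)$, and (2) and (5) complete the proof. ∎

## 4 Lower Bounds

We prove the lower bound in a model that gives the players more power. In a *mediated protocol*, one procedure knows all the pairs $(A_k,X_k)$ and chooses all the mixed actions, which are still played independently. After round $t$ it sees $\ell_k(\cdot,a_{-k})$ for every $k$ and every $a_{-k}$ in the support of $\sigma_t^{-k}$. Independent learners are a special case. Protocols may be randomized and are assumed measurable.

**Theorem 10.** *For all $d,T\ge1$ and every mediated protocol, there is a two-player binary game of Littlestone dimension at most $d$ in which, almost surely,*
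$$\mathrm{Reg}_T^1+\mathrm{Reg}_T^2\ge\min\{d,T\}.$$

The same holds for any $K\ge2$, by adding players who have a single action.

*Proof.* Let $Y=\bigcup_{j=1}^d[0,1]^j$. Both players have actions $a=(u_0,u,y)\in[0,1]\times[0,1]^d\times Y$. For $y'\in Y$, define the loss vector
$$x_{y'}(a)=\mathbf 1\{y'\text{ is not a prefix of }u\}.$$
The game depends on a secret $(s_0,s)\in[0,1]\times[0,1]^d$. Let $\operatorname{dep}(a)$ be the length of the longest common prefix of $u$ and $s$. Set $\tau(a)=y$ if $u_0=s_0$. Otherwise, let $\tau(a)$ be the prefix of $s$ of length $\min\{\operatorname{dep}(a)+1,d\}$. The losses are
$$\ell_1(a_1,a_2)=x_{\tau(a_2)}(a_1),\qquad\ell_2(a_1,a_2)=x_{\tau(a_1)}(a_2).$$

The actions with $u_0=s_0$ ensure that $X_1=X_2=\{x_{y'}:y'\in Y\}$ for every secret. Thus the protocol initially knows nothing about the secret. Each action has loss zero on exactly $d$ of these vectors. The vectors along a path of a shattered tree are distinct, so considering the all-zero path shows that the dimension is at most $d$.

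Draw the secret uniformly at random. Consider a simulated run in which, in round $t$, $\tau(a)$ is replaced for every $a$ by the prefix of $s$ of length $\min\{\operatorname{dep}(a)+1,t,d\}$. This run does not depend on $s_0$. For $t\le d$, its play in round $t$ depends only on $s_1,\dots,s_{t-1}$ and on the protocol's randomness. Since supports are finite, almost surely no action in a support has $u_0=s_0$, and no action in a support in round $t\le d$ has $u_t=s_t$. On this event the simulated feedback equals the true feedback, so by induction the two runs coincide.

In each of the first $\min\{d,T\}$ rounds, all actions in the supports therefore have depth less than $d$. Between two such actions, a player has loss zero only if its depth is strictly larger than its opponent's. The two losses thus sum to at least $1$. On the other hand, an action with $u=s$ has loss zero in all $T$ rounds. This proves the inequality almost surely for a random secret, and hence for some fixed secret. ∎

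In the mediated model, this bound is tight up to a constant.

**Proposition 11.** *Under the assumptions of Section 3, a mediated protocol can guarantee $\mathrm{Reg}_t^k\le2d+5+6\alpha t$ for all $k$ and all $t\le T$.*

*Proof.* Run the pool of Section 3.2 for each player, and set $I_0=\emptyset$. Give each expert a cumulative cost $L_t(i)$, starting from $L_0=0$ and inherited by children. In round $t$, charge an expert $i\in I_{t-1}$ its loss $\ell_t(\mu_i)$, and charge an expert in $I_t\setminus I_{t-1}$ the amount $1$. Let $L_t^*=\min_{i\in I_t}L_t(i)$. For $t\ge2$ this minimum is attained in $I_{t-1}$, since a new expert costs at least as much as its parent.

In round 1, each player mixes uniformly over $I_1$ and loses at most $1=L_1^*$. In round $t\ge2$, consider the finite game in which player $k$ chooses $i_k\in I_{t-1}^k$ and pays
$$L_{t-1}^k(i_k)+\ell_k(\mu_{i_1},\dots,\mu_{i_K}).$$
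Choose a mixed Nash equilibrium of this game. Each player uses its equilibrium strategy with weight $1-1/(KT)$ and the uniform distribution on $I_t^k$ with the remaining weight. The mediator knows the finite game because all its experts had positive probability in round $t-1$.

The uniform components change any expected loss by at most $1/T$. Each expert in the support of the equilibrium is a best response and has previous cost at least $L^*_{t-1}$. Its loss against the equilibrium is therefore at most $L_t^*-L_{t-1}^*+1/T$, and the player's actual loss is at most $L_t^*-L_{t-1}^*+2/T$. The total loss up to time $t$ is thus at most $L_t^*+2$.

The lineage in Proposition 6(c) contains at most $d+1$ experts, and each is overcharged by at most $1$. Hence, for every $a$,
$$L_t^*\le\sum_{s\le t}\ell_s(a)+2d+3+6\alpha t.\qquad∎$$

For independent learners in binary games, a factor of $\sqrt K\log T$ remains between Theorems 1 and 10, and we do not know whether it can be removed. By Proposition 11, any lower bound of larger order than $d$ would have to use the restrictions on independent learners.

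## 5 Consequences and Comparison to Known Results

### 5.1 Convergence to Equilibrium

A distribution over action profiles is an *$\epsilon$-coarse correlated equilibrium* if no player can lower its expected loss by more than $\epsilon$ by switching to a fixed action. Dividing the regret by $T$ gives the following.

**Corollary 12.** *In a binary game of Littlestone dimension at most $d$, the distribution $\frac1T\sum_{t\le T}\bigotimes_k\sigma_t^k$ produced by Theorem 1 is an $\epsilon$-coarse correlated equilibrium with*
$$\epsilon=\frac{C\sqrt K\,d\log(2T)}T.$$

For fixed $K$, accuracy $\epsilon$ is therefore reached in $\tilde O(d/\epsilon)$ rounds, compared with $\tilde O(d/\epsilon^{4/3})$ in [6]. In a two-player constant-sum game, the time-averaged mixed actions have duality gap at most $2\epsilon$. Assos et al. [1] study the different question of computing equilibria of such games through best-response oracles.

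### 5.2 Unknown Horizon

In a binary game, the players can restart the strategy on consecutive blocks of lengths $T_j=2^{2^j}$, $j\ge0$. Regret is subadditive over blocks, and Theorem 1 holds at every time within a block. If time $t$ lies in block $J\ge1$, then $\log T_J\le2\log t$. Summing over $j\le J$ gives
$$\mathrm{Reg}_t^k=O\big(\sqrt K\,d\log(2t)\big)\qquad\text{simultaneously for all }t.$$

### 5.3 Arbitrary Opponents

The fast rate is compatible with protection against players who do not follow the strategy. Recall that $c=O(d\log(2KdT))$.

**Corollary 13.** *The strategy can be modified so that Theorem 1 still holds and, against any loss sequence in $\operatorname{conv}(X_k)$, the regret is at most $6\alpha T+O(\sqrt{cT}+\sqrt K\,c)$.*

*Proof.* The first time a score exceeds the bound in (5), restart with $\eta=\min\{1/50,\sqrt{(c+1)/T}\}$ and keep that rate. By (5), this never happens when all players follow the strategy. Up to the restart, scores are at most $125\sqrt K(c+1)+1$. Afterwards, Lemma 8 and $\delta_t\le2$ bound them by $3(c+1)/(2\eta)+22\eta T$. Apply (2) to both phases. ∎

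### 5.4 Real-Valued Games

If $\dim_\alpha A_k=O(n\log(2/\alpha))$ for all $k$ and all $\alpha\in(0,1]$, then taking $\alpha=1/T$ gives regret $O(\sqrt K\,n\log^2(2T))$. If $\dim_\alpha A_k=O(\alpha^{-p})$, then for fixed $K$ the choice $\alpha=T^{-1/(p+1)}$ gives $\tilde O(T^{p/(p+1)})$. This improves on $\sqrt T$ whenever $p<1$. We do not claim that this last exponent is optimal.

## References

[1] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT, 2023.

[2] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[3] X. Chen and B. Peng. Hedging in games: Faster convergence of external and swap regrets. NeurIPS, 2020.

[4] C. Daskalakis, A. Deckelbaum, and A. Kim. Near-optimal no-regret algorithms for zero-sum games. SODA, 2011.

[5] C. Daskalakis, M. Fishelson, and N. Golowich. Near-optimal no-regret learning in general games. NeurIPS, 2021.

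[6] C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. STOC, 2022. arXiv:2111.08911.

[7] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.

[8] E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for branching experts. COLT, 2013.

[9] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT, 2021.

[10] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete & Computational Geometry, 1987.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[12] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NIPS, 2013.

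[13] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Random averages, combinatorial parameters, and learnability. NIPS, 2010.

[14] A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. Preprint, 2026.

[15] A. Soleymani, G. Piliouras, and G. Farina. Faster rates for no-regret learning in general games via cautious optimism. STOC, 2025.

[16] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire. Fast convergence of regularized learning in games. NIPS, 2015.

## Appendix

**Proof of Lemma 2.** Let $n=\dim V$ and fix $x\in X$. The set
$$J=\{s\in[0,1]:\ \dim\{a\in V:x(a)\le s\}=n\}$$
contains $1$. Define $h_V(x)=\inf J$.

If $V^-(x)$ had dimension $n$, so would one of its finite subsets. The largest value of $x$ on that subset would belong to $J$ and be smaller than $h_V(x)$, which is impossible.

If $V^+(x)$ had dimension $n$, take a finite subset of dimension $n$, and let $b>h_V(x)+\alpha$ be the smallest value of $x$ on it. Choose $s\in J$ with $s<b-\alpha$. Both $\{a\in V:x(a)\le s\}$ and $\{a\in V:x(a)\ge b\}$ shatter trees of depth $n$. Join these trees under the root $x$, with witness $(s+b)/2$ if $\alpha>0$, and with witness $1/2$ in the binary case $\alpha=0$. Then $V$ shatters a tree of depth $n+1$, a contradiction. ∎

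**Proof of Lemma 3.** We first record a covering bound. For any list of $2m$ elements of $X$, there is a family of at most $(4m+1)^d$ vectors in $\mathbb R^{2m}$ such that the values of each $a\in A$ on the list are within $\alpha$, coordinatewise, of one of these vectors.

To see this, start with $U=A$ and go through the list. At the element $x$, as long as $a$ belongs to $U^+(x)$ or $U^-(x)$, replace $U$ by that set. Then output $h_U(x)$, which is within $\alpha$ of $x(a)$. By Lemma 2 there are at most $d$ replacements in total. The output vector is determined by their positions and signs, so there are at most $\sum_{j\le d}(4m)^j\le(4m+1)^d$ outputs.

To prove the lemma, it suffices to find $x_1,\dots,x_m$ such that the $2m$ sets $V^\pm(x_j)$ cover $W=W(V,\nu)$. Suppose there is no such choice. Draw $x_1,\dots,x_m,x_1',\dots,x_m'$ independently from $\nu$. Given the unprimed points, pick $a\in W$ with $|x_j(a)-h_V(x_j)|\le\alpha$ for all $j$. The number of primed points at which $a$ is exceptional is binomial with mean at least $\varepsilon m\ge8$. By Chebyshev's inequality, it is at least $\varepsilon m/2$ with probability at least $1/2$.

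The same sample can be generated by drawing $m$ pairs and then tossing independent fair coins to decide which member of each pair is primed. Condition on the pairs, and take the covering family for these $2m$ points. For each vector in the family, mark the positions at which it differs from $h_V$ by more than $2\alpha$.

On the event just described, the vector approximating $a$ has at least $\varepsilon m/2$ marked positions, all of them primed. For a fixed vector, this has probability at most $2^{-\varepsilon m/2}$ over the coins. Therefore
$$\tfrac12\le(4m+1)^d\,2^{-\varepsilon m/2}.$$
But $m\ge64$ and $\sqrt m=8d/\varepsilon$, so
$$1+d\log_2(4m+1)\le3d\sqrt m<\varepsilon m/2.$$
This is a contradiction. ∎

**Proof of Lemma 4.** Let $n=\dim V$. We claim that some finite $V_0\subseteq V$ is not a union of at most $M$ sets of dimension less than $n$.

Suppose otherwise. For a finite $U\subseteq V$, consider the colourings in $\{1,\dots,M\}^V$ whose colour classes meet $U$ in sets of dimension less than $n$. These colourings form a nonempty closed set in the product topology. As $U$ varies, these closed sets have the finite intersection property, so by Tychonoff's theorem one colouring works for every finite $U$. By finite character, all its colour classes have dimension less than $n$. This contradicts irreducibility and proves the claim.

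By Lemma 3, $V_0$ is not contained in $W(V,\nu)$ for any $\nu\in\Delta(X)$. So for every $\nu$, some $a\in V_0$ is exceptional with $\nu$-probability less than $\varepsilon$. The matrix $\mathbf 1\{a\text{ is exceptional at }x\}$ on $V_0\times X$ has finitely many rows, and hence finitely many distinct columns. Von Neumann's minimax theorem gives $\mu_V\in\Delta(V_0)$ under which, for every $x$, the actions exceptional at $x$ have probability at most $\varepsilon$. Consequently,
$$x(\mu_V)\le h_V(x)+3\alpha+\varepsilon\qquad\text{for all }x\in X.$$

Now write $\ell=\mathbb E_{x\sim\nu}\,x$ with $\nu\in\Delta(X)$. If $a\in V\setminus W(V,\nu)$, then
$$\ell(a)\ge\mathbb E_{x\sim\nu}h_V(x)-3\alpha-\varepsilon\ge\ell(\mu_V)-6\alpha-2\varepsilon.$$
Thus $V[\ell]\subseteq W(V,\nu)$, and Lemma 3 finishes the proof. ∎

**Proof of Lemma 5.** We use induction on $n=\dim U$. If $U$ is irreducible, take $U$ itself. This includes the case $n=0$. Otherwise $U$ is a union of at most $M$ nonempty sets of dimension at most $n-1$. Decomposing each of them gives a total of at most $M\cdot M^{n-1}$. ∎

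The remaining proofs use the following elementary relations:
$$g-\frac1g=2z,\qquad g+\frac1g=\frac2\lambda,\qquad|(\log\lambda)'|\le\lambda\le1,\qquad|(\log\psi')'|\le(c+1)\lambda.\tag{6}$$

**Proof of Lemma 7.** Drop the index $t$, and write $g_i=g(z_i)$ and $\lambda_i=\lambda(z_i)$. The numbers $\omega(i)=\pi_ig_i^c/\Phi^c$ form a distribution, and $G=\Phi\,\mathbb E_\omega\lambda_i$. Since $\pi_i\ge1$, we have $g_i\le\Phi$. Hölder's inequality and Proposition 6(b) give
$$\mathbb E_\omega\frac1{g_i}=\Phi^{-c}\sum_i\pi_ig_i^{c-1}\le\Phi^{-c}\Big(\sum_i\pi_i\Big)^{1/c}\Phi^{c-1}\le\frac e\Phi.$$
By (6), $\lambda_i\le2/g_i$, and so $G\le2e$.

Jensen's inequality and (6) also give
$$\frac1G\le\frac1\Phi\,\mathbb E_\omega\frac1{\lambda_i}\le\frac1{2\Phi}\Big(\Phi+\frac e\Phi\Big)=\frac12+\frac e{2\Phi^2}.$$
Since $\lambda_i\le1$ and $\lambda_i\le2g_i\le2\Phi$, we obtain $\lambda_i^2/G\le\frac12+2e<6$. ∎

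**Proof of Lemma 8.** The first claim follows from $2\theta R_t(i)\le g(\theta R_t(i))\le\Phi_{t+1}$.

For $|u|\le\theta$, (6) gives $|\psi''(z+u)|\le(c+1)e^\eta\psi'(z)$. Since $e^\eta\le2$, Taylor's theorem yields
$$\psi(z+\theta r)\le\psi(z)+\theta\psi'(z)(r+\eta r^2)\qquad\text{for }|r|\le1.$$
Let $\tilde\Phi_t=\big(\sum_{i\in I_t}\pi_i\psi(\theta R_t(i))\big)^{1/c}$ be the potential after the scores are updated and before the children are added. Abbreviate $r_t(\mu_i)$ to $r_t$ inside expectations. By concavity of $s\mapsto s^{1/c}$,
$$\tilde\Phi_t\le\Phi_t+\theta G_t\,\mathbb E_{p_t}[r_t+\eta r_t^2].$$
The definition of $\sigma_t$ gives $\mathbb E_{q_t}r_t=0$. By (3) and the inequality $-2ab\le(a-b)^2-a^2$,
$$\mathbb E_{p_t}r_t=-4\eta\,\mathbb E_{p_t}[r_tr_{t-1}]\le2\eta\delta_t^2-2\eta\,\mathbb E_{p_t}r_t^2.$$
Since $2G_t\le4e<11$, we conclude that
$$\tilde\Phi_t\le\Phi_t+\theta\eta\,(11\delta_t^2-v_t).$$

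Children have their parent's score, so Proposition 6(a) gives $\Phi_{t+1}\le(1+\gamma)\tilde\Phi_t$. Scores are at most $T$ and $\theta\le1/100$, so $\tilde\Phi_t\le e(1+2\theta T)\le3T$. Over all rounds, the children therefore add at most $3\gamma T^2\le1/4$ to the potential. Summing over rounds and using $\Phi_1+1/4\le e+1/4<3$ proves the second claim. ∎

**Proof of Lemma 9.** The distribution $q_t$ is proportional to
$$w_t(i)=\pi_i\psi'(z_{t,i})\big(1+4\eta r_{t-1}(\mu_i)\big).$$
For $i\in I_t$, put $u_i=\log\big(w_{t+1}(i)/w_t(i)\big)$. By (6), $\lambda$ changes by a factor of at most $e^\theta$ on an interval of length $\theta$. Hence
$$|u_i|\le\eta e^\theta\lambda(z_{t,i})\,|r_t(\mu_i)|+\frac{4\eta\,\delta_t}{1-4\eta}.$$
As $\eta\le1/50$, $\theta\le1/100$ and $\delta_t\le2$, we have $|u_i|\le1$ and
$$u_i^2\le2.05\,\eta^2\lambda(z_{t,i})^2r_t(\mu_i)^2+38\eta^2\delta_t^2.$$
Moreover, $q_t\le\frac{1+4\eta}{1-4\eta}\,p_t\le1.18\,p_t$. Lemma 7 now gives $\mathbb E_{q_t}u_i^2\le15\eta^2v_t+38\eta^2\delta_t^2$.

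Let $\tilde q$ be $q_{t+1}$ conditioned on $I_t$, so that $\tilde q(i)\propto q_t(i)e^{u_i}$. By (1),
$$H^2(q_t,\tilde q)\le\log\mathbb E_{q_t}e^{u_i}-\mathbb E_{q_t}u_i\le\mathbb E_{q_t}\big[e^{u_i}-1-u_i\big]\le\mathbb E_{q_t}u_i^2.$$

It remains to account for the new children of each $i\in I_t$. They have the same score as $i$, so by Proposition 6(a) their total $w_{t+1}$-mass is at most $1.18\,\gamma\,w_{t+1}(i)$. Thus $\rho=q_{t+1}(I_t)\ge1/(1+2\gamma)$, and
$$H^2(q_t,q_{t+1})=2-2\sqrt\rho\sum_{i\in I_t}\sqrt{q_t(i)\tilde q(i)}\le H^2(q_t,\tilde q)+2(1-\sqrt\rho)\le H^2(q_t,\tilde q)+2\gamma.\qquad∎$$
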